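# Short Ridge Paths and Screening Cut Transfer for Sparse Least Squares under Gaussian Noise and Sparse Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening cuts for sparse ridge regression are derived at a positive ridge parameter $\gamma$. Tan and Wang asked whether the optimal support stabilizes early enough for such cuts to remain valid as $\gamma\to0$. We study the whole path of optimal $k$-sparse supports for least squares with $d\ge4k$ features, Gaussian response noise and an arbitrary mean. Let $L=\log(ed/k)$, and let $M\ge1$ measure signal amplitude relative to noise. If the $4k$-sparse condition number of the design is bounded, the support changes $O(k\sqrt{LM}\min\{\sqrt M,k^{3/2}\})$ times in expectation over all $\gamma>0$. This order is optimal when $M$ or $k$ is bounded and $LM$ lies between a constant and $d/k$. For such designs, with high probability every cut that is safe below an inverse-polynomial value of $\gamma$ is also safe for best subset selection. Polynomial bounds follow for arbitrary normalized data with at least $5k$ samples when design and response are both perturbed. With response noise alone and no condition on the design, the path can visit $\Omega((d/k)^k)$ supports.

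## 1 Introduction

Given a design $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, sparse ridge regression solves

$$\min_{\beta\in\mathbb R^d}\ \|y-X\beta\|^2+\gamma\|\beta\|^2\quad\text{s.t.}\quad\|\beta\|_0\le k. \tag{$\mathcal P_\gamma$}$$

The case $\gamma=0$ is best subset selection. A positive $\gamma$ improves prediction on noisy data [13]. It also supplies the perspective relaxation on which exact solvers and safe screening rules are built [2, 6, 8].

Tan and Wang [18] introduced Screening Cut Generation (SCG), which derives inequalities in several support indicators from one relaxation solution. Their test compares reduced costs with a threshold proportional to $1/\gamma$, so it is unavailable at $\gamma=0$. They observed numerically that optimal supports often stop changing as $\gamma$ decreases. They left open whether this stability yields valid cuts in the low ridge regime.

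The supports do stabilize eventually, because their objective values are finitely many rational functions of $\gamma$. That argument allows exponentially many changes and gives no useful location for the last one. The question is therefore quantitative:

> *How often does the optimal support change with $\gamma$, and how small must $\gamma$ be for its cuts to be valid at zero?*

### 1.1 Main Contributions & Paper Organization

Section 2 reviews earlier work. Sections 3.1 and 3.2 assume Gaussian response noise and sparse eigenvalue bounds of order $4k$. They need no sparse true model, minimum signal strength or random design.

- Section 3.1 bounds the expected number of support changes along the entire path. For well-conditioned designs and signals at or below the noise level, it is $O(k\sqrt{\log(ed/k)})$.
- Section 3.2 gives an inverse-polynomial threshold below which, with high probability, all safe cuts transfer to $\gamma=0$.
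- Section 3.3 removes the eigenvalue assumption when the design is also perturbed and $n\ge5k$. It shows that response noise alone does not suffice.
- Section 3.4 gives lower bounds. For bounded condition number, the count is sharp when the signal level or the sparsity is bounded, and the threshold is sharp up to a factor $\sqrt k$.

Section 4 lists the remaining gaps. All proofs are in Appendix A.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|v\|_{(r)}$ for the Euclidean norm of the $r$ entries of $v$ largest in absolute value. Subscripts by index sets denote restrictions. We set $L=\log(ed/k)$, so that $\binom dk\le e^{kL}$. The standard normal upper tail is $\bar\Phi$. The letters $c,C$ in numerical bounds denote positive absolute constants that may change between occurrences.

## 2 Preliminary & Literature Review

The closest work falls into three categories.

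The first concerns safe screening. Atamtürk and Gómez [2] fix single indicators, and SCG [18] excludes joint assignments. Recent work uses semidefinite relaxations [9] or allows side constraints [20]. *These rules treat one value of $\gamma$. We study when their conclusions carry over to other values.*

The second concerns path complexity and smoothed analysis [16]. The Lasso path is exponential in the worst case [14] and polynomial after the design is perturbed [11]. Beier and Vöcking [5] isolate optimal solutions of binary problems with independently perturbed linear objectives. Bach and Huiberts [3] obtain the optimal noise dependence $\sigma^{-1/2}$ for the simplex method. *Our path is discontinuous, the objective is nonlinear in the support, and the noise may have far fewer coordinates than there are features.* We know of no earlier polynomial bound for it.

The third concerns degrees of freedom. Tibshirani [19] and Mikkelsen and Hansen [15] show that the jumps of best subset selection contribute to Stein's formula. *We use that contribution to count jumps in the parameter $\gamma$.* We combine it with log-sum-exp smoothing, a standard device for Gaussian maxima [7].

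We use the following classical facts.

**Proposition 1** (Restatement, [1, 10, 17]). *Let $g\sim\mathcal N(0,I_n)$.*

1. *If $\Psi$ is smooth and its first two derivatives have polynomial growth, then $\mathbb E\operatorname{tr}\nabla^2\Psi(g)=\mathbb E\,g^\top\nabla\Psi(g)$.*
2. *If $K$ is convex and symmetric, then $e^{-\|u\|^2/2}\,\mathbb P(g\in K)\le\mathbb P(g\in K+u)\le\mathbb P(g\in K)$.*
3. *If $f$ is $1$-Lipschitz and $r\ge0$, then $\mathbb P(f(g)\ge\mathbb Ef(g)+r)\le e^{-r^2/2}$.*

## 3 Main Results

### 3.1 Number of Breakpoints

**Assumption 1.** We have $d\ge4k$ and $y=\mu+\sigma g$, where $\mu\in\mathbb R^n$ is arbitrary, $\sigma>0$ and $g\sim\mathcal N(0,I_n)$. The design is fixed, and for some $\lambda>0$ and $\kappa\ge1$,
$$\lambda\|v\|^2\le\|Xv\|^2\le\kappa\lambda\|v\|^2\qquad\text{whenever }\|v\|_0\le4k.$$

The ratio $\kappa$ need not be close to one. We measure the signal by
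$$M:=1+\frac{\|X^\top\mu\|_{(k)}}{\sigma\sqrt{\lambda kL}}\ \le\ 1+\frac{\sqrt\kappa\,\|\mu\|}{\sigma\sqrt{kL}}.$$
For bounded $\kappa$, the regime $M=O(1)$ includes pure noise. It also includes $k$-sparse models with coefficients up to the order $\sigma\sqrt{L/\lambda}$.

**Definition 1.** A set $S$ of size $k$ is an *optimal support* at $\gamma$ if it contains the support of a minimizer of $(\mathcal P_\gamma)$. An inequality in $z\in\{0,1\}^d$ is *safe at $\gamma$* if the indicator of every optimal support satisfies it.

Every SCG cut is safe at the value of $\gamma$ that generated it. Under Assumption 1, almost surely the optimal support is unique for all but finitely many $\gamma$ (Appendix A.1). We call $\gamma>0$ a *breakpoint* if the optimal supports just below and just above it differ. Let $N$ be the number of breakpoints.

**Theorem 1 (Length of the ridge path).** *Under Assumption 1,*
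$$\mathbb EN\le C\kappa^C\,k\sqrt{LM}\ \min\{\sqrt M,\ k^{3/2}\}.$$

The proof is given in Appendix A.5. After a change of parameter, the optimal value becomes a convex function on $[0,1]$, and each breakpoint raises its slope by some $\Delta_i$. By Cauchy–Schwarz,
$$N^2\le\Big(\sum_i\Delta_i\Big)\Big(\sum_i\frac1{\Delta_i}\Big). \tag{1}$$
Convexity controls the first sum, and Stein's identity controls the expectation of the second. This gives a bound linear in $M$. For the square-root bound, we apply (1) on short intervals where the large coefficients cannot leave the support.

### 3.2 Transfer of Screening Cuts

Breakpoints also cannot concentrate near any prescribed value of $\gamma$.

**Theorem 2 (Local stability).** *Under Assumption 1, for $0\le\gamma_1<\gamma_2\le\infty$, the probability that $(\gamma_1,\gamma_2)$ contains a breakpoint is at most*
$$C\kappa^C(\kappa-1)\,k^{3/2}LM\Big(\frac{\lambda}{\lambda+\gamma_1}-\frac{\lambda}{\lambda+\gamma_2}\Big)+e^{-5kL}.$$

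**Corollary 1 (Cuts transfer to zero ridge).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put*
$$\gamma_0=\frac{\delta\lambda}{C\kappa^Ck^{3/2}LM}.$$
*With probability at least $1-\delta-e^{-5kL}$, the best subset is unique and is optimal for every $\gamma\in[0,\gamma_0]$. On this event, every inequality that is safe at some $\gamma\in(0,\gamma_0]$ is safe at $\gamma=0$.*

Both proofs are in Appendix A.4. The event does not depend on the cuts. It therefore covers any number of cuts, of any length, chosen adaptively from any relaxations. This answers the validity question of [18] for least squares under Assumption 1.

### 3.3 Arbitrarily Given Samples

The dependence on $\kappa$ is polynomial, so a small perturbation of the design can replace the eigenvalue assumption.

**Corollary 2 (Smoothed complexity).** *Let $n\ge5k$, $d\ge4k$ and $0<\sigma\le1$. Let $\mu$ and the columns of $\bar X$ be arbitrary vectors of norm at most one. Obtain $(X,y)$ by adding independent $\mathcal N(0,\sigma^2)$ noise to all entries of $(\bar X,\mu)$. Then*
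$$\mathbb EN\le(nd/\sigma)^C.$$
*The conclusion of Corollary 1 holds for $\gamma_0=\delta(\sigma/(nd))^C$ with probability at least $1-\delta-3e^{-5kL}$.*

Without conditioning or perturbation of the design, no amount of response noise guarantees a short path.

**Proposition 2.** *Let $k\ge2$ divide $d$, with $d\ge2k$ and $n\ge k+1$. For every $\mu\in\mathbb R^n$ and $\sigma>0$ there is a design with the following property. With probability at least $0.9$ over $y=\mu+\sigma g$, at least $\lfloor\frac38(d/k)^k\rfloor$ supports are each uniquely optimal at some $\gamma>0$.*

The proofs are in Appendices A.6 and A.7.

### 3.4 Lower Bounds

**Theorem 3.** *Let $m\ge1$. In each case below there is a diagonal instance satisfying Assumption 1 with $\lambda=\sigma=1$, $\kappa=2$ and $M\le Cm$, and having the stated property.*

1. *If $64^2\le Lm\le d/k$, then $\mathbb EN\ge ck\sqrt{Lm}$.*
2. *If $d$ is even and $d/k\ge C$, then with probability at least $1/5$ the best subset is not optimal at any $\gamma\ge C/(kLm)$.*

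The proof is in Appendix A.8. For bounded $\kappa$ and in the range of part 1, the worst-case expected number of breakpoints is thus $\Theta(k\sqrt{LM})$ whenever $M$ or $k$ is bounded. In particular, for fixed $k$ the dependence $\sigma^{-1/2}$ is optimal. Part 2 shows that the threshold in Corollary 1 has the right dependence on $L$ and $M$.

## 4 Conclusion & Future Directions

Under Assumption 1 with bounded $\kappa$, the ridge path is short, and below an inverse-polynomial ridge parameter it selects the best subset with high probability.

Several gaps remain. When $k$ and $M$ both grow, our bounds on $\mathbb EN$ differ by $\min\{\sqrt M,k^{3/2}\}$. The bounds on the threshold differ by $\sqrt k$. The exponent of $\kappa$ is large and has not been optimized. We treat only least squares with Gaussian noise. Finally, Corollary 1 is a probabilistic guarantee of validity. It does not say how many cuts a given relaxation finds at $\gamma_0$.

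## A Proofs in Section 3

In A.1–A.5, Assumption 1 is in force, and $a\lesssim b$ means $a\le C\kappa^Cb$. A dot denotes a derivative in $t$.

### A.1 A Linear Homotopy

Replacing $(X,y,\gamma)$ by $(X/\sqrt\lambda,\ y/\sigma,\ \gamma/\lambda)$, we may assume $\lambda=\sigma=1$. Put
$$t=\frac1{1+\gamma},\qquad \beta=t\theta,\qquad H=X^\top X-I,\qquad A_t=I+tH.$$
The objective of $(\mathcal P_\gamma)$ equals $\|y\|^2-tF_t(\theta)$, where
$$F_t(\theta)=2y^\top X\theta-\theta^\top A_t\theta .$$
Write $\|\cdot\|_*=\|\cdot\|_{(4k)}$. For $t\in[0,1]$ and $4k$-sparse $v$, Assumption 1 gives
$$\|v\|^2\le v^\top A_tv\le\kappa\|v\|^2,\qquad \|v\|\le\|A_tv\|_*\le\kappa\|v\|,\qquad\|Hv\|_*\le2\kappa\|v\|. \tag{2}$$

For $|S|=k$, let $\theta_S$ maximize $F_t$ over vectors supported on $S$. Let $q_S=F_t(\theta_S)$ and $V=\max_Sq_S$. Each $q_S$ is smooth. It is convex in $(y,t)$, being a maximum of affine functions. Moreover,
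$$\nabla_yq_S=2X\theta_S,\qquad \dot q_S=-\theta_S^\top H\theta_S\le0,\qquad\|\theta_S\|\le\|X^\top y\|_*. \tag{3}$$

For $S\ne T$ and fixed $t$, the quadratic form $q_S-q_T$ in $y$ is nonzero, because $X_{S\cup T}$ has full column rank. Hence at each fixed $t$ the optimal support is almost surely unique. Also, $q_S-q_T$ is almost surely a nonzero rational function of $t$ whose numerator has degree less than $2k$. So there are finitely many ties, and
$$N\le ke^{2kL}. \tag{4}$$

At a breakpoint $t_i\in(0,1)$, let $\theta_i^\pm$ be the one-sided limits of the maximizer, and put
$$J_i=\|X(\theta_i^+-\theta_i^-)\|,\qquad\Delta_i=\dot V(t_i+)-\dot V(t_i-)\ge0.$$
Finally, define
$$\rho(y,t)=\min_{\|\theta\|_0\le k}\|X^\top y-A_t\theta\|_*,\qquad s(t)=\rho(\mu,t)+\sqrt{kL},\qquad R=M\sqrt{kL}.$$
By (2), the minimizers defining $\rho(y,t)$ have norm at most $2\|X^\top y\|_*$. Thus the deterministic function $s$ is continuous. We also have
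$$\sqrt{kL}\le s(t)\le2R,\qquad|\rho(y,t)-\rho(\mu,t)|\le\|X^\top g\|_*. \tag{5}$$

### A.2 Selected Coefficients Are Not Small

**Lemma 1.** *Let $S$ be optimal at $(y,t)$, and put $\theta=\theta_S$ and $r=X^\top y-A_t\theta$.*

(a) *Every $k$-sparse $\theta'$ satisfies $\|\theta-\theta'\|\le2\|X^\top y-A_t\theta'\|_*$. Also $\|r\|_*\le(1+2\kappa)\rho(y,t)$.*

(b) *Every $j\in S$ satisfies $|\theta_j|\ge\rho(y,t)/(2\kappa\sqrt k)$.*

*Proof.* (a) Put $v=\theta-\theta'$ and $r'=X^\top y-A_t\theta'$. Then
$$0\le F_t(\theta)-F_t(\theta')=2v^\top r'-v^\top A_tv\le2\|v\|\,\|r'\|_*-\|v\|^2.$$
For the second claim, let $\theta'$ attain $\rho(y,t)$ and use $r=r'-A_tv$.

(b) This is the hard-thresholding optimality condition of [4]. We have $r_S=0$. For $i\notin S$, adding $-\theta_je_j+(r_i/\kappa)e_i$ to $\theta$ preserves $k$-sparsity and raises $F_t$ by at least $r_i^2/\kappa-\kappa\theta_j^2$. Hence $\kappa|\theta_j|\ge\|r\|_\infty\ge\rho(y,t)/(2\sqrt k)$. ∎

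**Lemma 2.** *We have $\mathbb E\|X^\top g\|_*^2\lesssim kL$. There is an event $\mathcal E$ of probability at least $1-e^{-5kL}$ on which, for all $t\in[0,1]$,*
$$\|X^\top g\|_*\lesssim\sqrt{kL},\qquad\|X^\top y\|_*\lesssim R,\qquad s(t)\lesssim\rho(y,t)\lesssim s(t).$$

*Proof.* For $|T|=4k$, the function $\|X_T^\top g\|$ is $\sqrt\kappa$-Lipschitz and has mean at most $2\sqrt{\kappa k}$. There are at most $e^{4kL}$ such sets. Proposition 1(3) and a union bound give the moment bound. They also give the first two inequalities outside probability $e^{-6kL}$. By (5), it remains to prove that $\inf_t\rho(y,t)\gtrsim\sqrt{kL}$ outside probability $e^{-6kL}$.

Fix $S$ with $|S|=k$. Define the subspace and seminorm
$$W=\{w:\ w_S=0,\ X_S^\top Xw=0\},\qquad \nu(u)=\sup\{u^\top Xw:\ w\in W,\ \|w\|_0\le4k,\ \|w\|\le1\}.$$
If $\theta$ is supported on $S$, then $w^\top A_t\theta=0$ for all $w\in W$ and all $t$. Therefore
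$$\|X^\top y-A_t\theta\|_*\ge\nu(y). \tag{6}$$
For $4k$-sparse $w\in W$, we have $\|w\|\le\nu(Xw)\le\kappa\|w\|$.

*A packing.* We claim that $W$ contains a set $P$ of $2k$-sparse vectors of norm at most one, with pairwise distances at least $1/2$ and $|P|\ge e^{c_0kL}$, where $c_0>0$ is absolute.

For a $2k$-set $T$ disjoint from $S$, the vectors of $W$ supported on $T$ form a space $W_T$ of dimension at least $k$. A maximal $1/2$-separated subset of its unit ball has at least $2^k$ points. This proves the claim when $d/k$ is below any fixed constant.

For larger $d/k$, let $w^T$ be a vertex of $\{w\in W_T:\|w\|_\infty\le(2k)^{-1/2}\}$. At least $k$ of its entries have modulus $(2k)^{-1/2}$. So $\|w^T-w^{T'}\|\ge1/2$ whenever $|T\cap T'|\le k/2$. A uniformly random $T'$ meets a given $T$ in more than $k/2$ elements with probability at most $2^{2k}(2k/(d-k))^{k/2}$. Greedy selection thus gives at least $((d-k)/(32k))^{k/2}\ge e^{kL/4}$ suitable sets, proving the claim.

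*A small-ball bound.* We use disjoint translates, as in the proof of the dual Sudakov inequality [10, 12]. Put
$$p=\lceil9/c_0\rceil,\qquad \eta=\frac1{16\kappa},\qquad \varepsilon=\eta^p\sqrt{kL/\kappa},\qquad K=\{u:\nu(u)\le\varepsilon\}.$$
For $(w_1,\dots,w_p)\in P^p$, the vector $u=\sqrt{kL/\kappa}\sum_i\eta^{i-1}Xw_i$ has norm at most $2\sqrt{kL}$. If two tuples first differ at index $i$, the $\nu$-distance between their vectors is at least
$$\sqrt{kL/\kappa}\ \eta^{i-1}\Big(\frac12-\frac{2\kappa\eta}{1-\eta}\Big)>2\varepsilon.$$
The translates $K+u$ are therefore disjoint. By Proposition 1(2),
$$\mathbb P(y\in K)\le\mathbb P(g\in K)\le e^{2kL}|P|^{-p}\le e^{-7kL}.$$
A union bound over $S$, together with (6), completes the proof. ∎

At a breakpoint, some index belongs to the left support and not to the right one. Lemmas 1(b) and 2 then give, on $\mathcal E$,
$$J_i\ge\|\theta_i^+-\theta_i^-\|\gtrsim s(t_i)/\sqrt k. \tag{7}$$

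### A.3 A Stein Inequality for Breakpoints

**Lemma 3.** *Let $O\subseteq(0,1)$ be open and let $\psi$ be positive and continuous on $[0,1]$, both deterministic. With the convention $0/0=0$,*
$$\mathbb E\sum_{t_i\in O}\psi(t_i)\frac{J_i^2}{\Delta_i}\ \lesssim\ \sqrt{kL}\int_O\psi(t)s(t)\,dt .$$

*Proof.* For integers $\alpha\ge1$, let $\Psi_\alpha=\alpha^{-1}\log\sum_Se^{\alpha q_S}$. Write $\langle\cdot\rangle$ for the average over $S$ with weights proportional to $e^{\alpha q_S}$. Put
$$u_\alpha=\alpha\big\langle\|X\theta_S-\langle X\theta_S\rangle\|^2\big\rangle,\qquad v_\alpha=\alpha\big\langle(\dot q_S-\langle\dot q_S\rangle)^2\big\rangle .$$
Differentiating twice and using the convexity of each $q_S$ gives
$$4u_\alpha\le\operatorname{tr}\nabla_y^2\Psi_\alpha,\qquad v_\alpha\le\ddot\Psi_\alpha. \tag{8}$$

*Upper bound.* By Proposition 1(1), $\mathbb Eu_\alpha(t)\le\frac12\mathbb E\,g^\top X\langle\theta_S\rangle$. For fixed $t$, the average $\langle\theta_S\rangle$ converges almost surely to the maximizer $\theta$ as $\alpha\to\infty$. Let $\theta^0$ attain $\rho(\mu,t)$. It is deterministic, so Lemmas 1(a) and 2 give
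$$\mathbb E\,g^\top X\theta=\mathbb E\,g^\top X(\theta-\theta^0)\le2\,\mathbb E\big[\|X^\top g\|_*\big(\rho(\mu,t)+\|X^\top g\|_*\big)\big]\lesssim\sqrt{kL}\,s(t).$$
By (3), $|g^\top X\langle\theta_S\rangle|\le\|X^\top g\|_*\|X^\top y\|_*$ for all $\alpha$ and $t$. Dominated convergence yields
$$\limsup_{\alpha\to\infty}\ \mathbb E\int_O\psi u_\alpha\,dt\lesssim\sqrt{kL}\int_O\psi s\,dt. \tag{9}$$

*Lower bound.* Fix $y$ with finitely many ties. We have
$$\frac d{dt}\langle X\theta_S\rangle=\langle X\dot\theta_S\rangle+\alpha\big\langle(X\theta_S-\langle X\theta_S\rangle)(\dot q_S-\langle\dot q_S\rangle)\big\rangle .$$
The first term is bounded independently of $\alpha$ and $t$. The second has norm at most $\sqrt{u_\alpha v_\alpha}$.

Integrate over $I=[t_i-\varepsilon,t_i+\varepsilon]$, where $\varepsilon$ is so small that $t_i$ is the only tie in $I$. As $\alpha\to\infty$, the norm of the increment of $\langle X\theta_S\rangle$ over $I$ tends to $J_i+O(\varepsilon)$. The increment of $\dot\Psi_\alpha$ tends to $\Delta_i+O(\varepsilon)$. By (8) and Cauchy–Schwarz,
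$$\liminf_{\alpha\to\infty}\int_Iu_\alpha\,dt\ge\frac{(J_i-O(\varepsilon))_+^2}{\Delta_i+O(\varepsilon)} .$$
Summing over the breakpoints in $O$ and letting $\varepsilon\to0$ gives
$$\sum_{t_i\in O}\psi(t_i)\frac{J_i^2}{\Delta_i}\le\liminf_{\alpha\to\infty}\int_O\psi u_\alpha\,dt.$$
Fatou's lemma and (9) finish the proof. ∎

Taking $\psi=s^{-2}$ and using (7), we obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t_i\in O}\frac1{\Delta_i}\Big]\lesssim k\sqrt{kL}\int_O\frac{dt}{s(t)}. \tag{10}$$
In particular, almost surely on $\mathcal E$ every $\Delta_i$ is positive.

### A.4 Proofs of Theorem 2 and Corollary 1

If $\kappa=1$, the $q_S$ do not depend on $t$ and there are no breakpoints. Otherwise, (3) gives, on $\mathcal E$,
$$\Delta_i=(\theta_i^--\theta_i^+)^\top H(\theta_i^-+\theta_i^+)\lesssim(\kappa-1)RJ_i,$$
because the relevant principal submatrix of $H$ has norm at most $\kappa-1$. With (7), this implies
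$$1\lesssim(\kappa-1)R\sqrt k\ \frac{J_i^2}{s(t_i)\Delta_i}.$$
Lemma 3 with $\psi=1/s$ now gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{i:t_i\in O\}\big]\lesssim(\kappa-1)Rk\sqrt L\,|O|=(\kappa-1)k^{3/2}LM\,|O|.$$
Take $O$ to be the image of $(\gamma_1,\gamma_2)$ and add $\mathbb P(\mathcal E^c)$. This proves Theorem 2.

For Corollary 1, apply Theorem 2 to $(0,\gamma_0)$. If this interval has no breakpoint, one support is optimal throughout it, and by continuity on its closure. Almost surely it is the only optimal support at $\gamma=0$. Its indicator satisfies every inequality that is safe at some $\gamma\in(0,\gamma_0]$. ∎

### A.5 Proof of Theorem 1

By (4), the complement of $\mathcal E$ contributes at most $1$ to $\mathbb EN$. On $\mathcal E$, convexity of $V$ and (3) give $\sum_i\Delta_i\lesssim R^2$. By (1), (5), (10) and Jensen's inequality,
$$\mathbb E[\mathbf 1_{\mathcal E}N]\lesssim R\sqrt k=k\sqrt L\,M.$$
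This is the first of the two bounds. For the second, we show that slope increments are much smaller where $s$ is small.

**Lemma 4.** *Let $0<\tau\le2R$ and $Z=\{t\in[0,1]:s(t)\le\tau\}$. There are at most $Ck(R/\tau)^{1/3}$ deterministic open intervals that cover all but finitely many points of $Z$, such that on $\mathcal E$ each of these intervals $I$ satisfies*
$$\sum_{t_i\in I\cap Z}\Delta_i\lesssim\frac{k\tau^2}{|I|}.$$

*Proof.* We may assume $Z\ne\emptyset$, so $\tau\ge\sqrt{kL}$. Divide $[0,1]$ into $\lceil(2R/\tau)^{1/3}\rceil$ closed windows of equal length. Discard the windows containing fewer than three points of $Z$, and fix a remaining window $D_0$.

*Step 1: a sparse reference curve.* Choose $a_1,a_2,a_3\in Z\cap D_0$ to maximize $\prod_{i<j}|a_i-a_j|$, and let $\ell_1,\ell_2,\ell_3$ be their Lagrange polynomials. Replacing $a_i$ by $t$ multiplies the product by $|\ell_i(t)|$. Hence
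$$Z\cap D_0\subseteq D:=\{t\in D_0:\max_i|\ell_i(t)|\le1\}.$$
Let $\theta^i$ attain $\rho(\mu,a_i)$, and put
$$\xi(t)=\sum_i\ell_i(t)\theta^i,\qquad r(t)=X^\top y-A_t\xi(t),\qquad\omega(t)=\prod_i(t-a_i).$$
The curve $\xi$ is deterministic and is supported on a fixed set of at most $3k$ indices. On $\mathcal E$ we have $\|r(a_i)\|_*\lesssim\tau$. Since $r$ is a polynomial of degree at most three,
$$r(t)=\sum_i\ell_i(t)r(a_i)-\omega(t)\,H\xi[a_1,a_2,a_3], \tag{11}$$
where brackets denote divided differences. The product rule for divided differences gives
$$-r[a_1,a_2]=A_{a_2}\xi[a_1,a_2]+H\theta^1,\qquad -r[a_1,a_2,a_3]=A_{a_3}\xi[a_1,a_2,a_3]+H\xi[a_1,a_2].$$
Use (2), the bound $\|\theta^1\|\le4R$, the identity $r[a_1,a_2,a_3]=\sum_ir(a_i)/\omega'(a_i)$, and $|a_1-a_2|\ge|\omega'(a_1)|$. They yield
$$\|\xi[a_1,a_2,a_3]\|\lesssim R+\tau\sum_i|\omega'(a_i)|^{-1}.$$
On $D$ we have $|\omega(t)|\le\tau/(2R)$ and $|\omega(t)/\omega'(a_i)|=|t-a_i|\,|\ell_i(t)|\le1$. So (11) gives
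$$\|r(t)\|_*\lesssim\tau\qquad(t\in D). \tag{12}$$

*Step 2: large coordinates stay selected.* Let $\theta$ be a $k$-sparse maximizer at $t\in Z\cap D_0$. The vector $\theta-\xi(t)$ is $4k$-sparse. By (2), (12), and Lemmas 1(a) and 2,
$$\|\theta-\xi(t)\|\le\|r(t)\|_*+(1+2\kappa)\rho(y,t)\le B\tau$$
on $\mathcal E$, for a deterministic $B\lesssim1$. Thus every optimal support at $t$ contains $U(t)=\{j:|\xi_j(t)|>B\tau\}$.

Cut $D_0$ at the roots of those polynomials $\ell_i\pm1$ and $\xi_j\pm B\tau$ that do not vanish identically. This creates $O(k)$ open intervals. Keep those that meet $Z$. Each kept interval $I$ lies in $D$, and $U(t)$ equals a fixed set $U$ on it.

*Step 3: slope increments on $I$.* Let $S\supseteq U$ with $|S|=k$, and let $\zeta$ be $\xi$ with its entries in $S$ set to zero. Then $\|\zeta\|\le B\tau\sqrt{3k}$ on $I$. Expanding $F_t$ about $\xi(t)$ and maximizing over vectors supported on $S$ gives
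$$h_S:=q_S-F_t(\xi(t))=-2r^\top\zeta-\zeta^\top A_t\zeta+(r+A_t\zeta)_S^\top\big((A_t)_{SS}\big)^{-1}(r+A_t\zeta)_S .$$
This formula involves a fixed set of at most $4k$ coordinates. On those coordinates, $r$, $\zeta$ and $A_t\zeta$ are polynomials of degree at most three with norm $\lesssim\sqrt k\tau$ on $I$. By Markov's inequality for polynomials, their $j$-th derivatives have norm $\lesssim\sqrt k\tau/|I|^j$ for $j\le2$. The inverse matrix and its first two derivatives have norm $\lesssim1$. Since $|I|\le1$,
$$|\dot h_S|\le\Gamma|I|,\qquad|\ddot h_S|\le\Gamma,\qquad\text{for some }\Gamma\lesssim k\tau^2/|I|^2\text{ independent of }S.$$

Put $h=\max_{S\supseteq U}h_S$. Then $h+\Gamma t^2/2$ is convex on $I$, and its slope increases by at most $3\Gamma|I|$ in total. At a breakpoint in $I\cap Z$, all optimal supports contain $U$, so $V=F_t(\xi(t))+h$ nearby. Hence $\Delta_i$ is the slope increment of $h$ there, and these increments sum to at most $3\Gamma|I|$. ∎

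Now let $\tau=2^{1-j}R$ for $j\ge0$, and count the breakpoints with $\tau/2<s(t_i)\le\tau$. The finitely many points left uncovered by Lemma 4 are deterministic, so almost surely none is a breakpoint. For each interval $I$, apply Cauchy–Schwarz as in (1), Lemma 4, and (10) with $O=I\cap\{s>\tau/2\}$. The expected count on $\mathcal E$ in $I$ is
$$\lesssim\Big(\frac{k\tau^2}{|I|}\cdot\frac{k\sqrt{kL}\,|I|}{\tau}\Big)^{1/2}=k(kL)^{1/4}\sqrt\tau.$$
Summing over the intervals and over $\tau$,
$$\mathbb E[\mathbf 1_{\mathcal E}N]\lesssim k^2(kL)^{1/4}\sum_\tau R^{1/3}\tau^{1/6}\lesssim k^2(kL)^{1/4}\sqrt R=k^{5/2}\sqrt{LM}.$$
This is the second bound. ∎

### A.6 Proof of Corollary 2

Put $B=6\sqrt{nd}$. Since $kL\le d$, Proposition 1(3) applied to the Frobenius norm gives $\|X\|\le B$ outside probability $e^{-5kL}$.

Let $\varepsilon\le\sigma/2$. For a fixed unit vector $v$, the entries of $Xv$ are independent Gaussians of variance $\sigma^2$. So $\mathbb P(\|Xv\|\le2\varepsilon)\le(2\varepsilon/\sigma)^{5k}$. The $4k$-sparse unit vectors have an $(\varepsilon/B)$-net of size at most $(3Bd/\varepsilon)^{4k}$. Choose
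$$\varepsilon=\frac{\sigma^5}{32(3Bd)^4(ed)^5}.$$
Then all net points satisfy $\|Xv\|>2\varepsilon$ outside probability $(ed)^{-5k}\le e^{-5kL}$.

Thus, outside probability $2e^{-5kL}$, Assumption 1 holds with $\lambda=\varepsilon^2$, $\kappa=B^2/\varepsilon^2$ and $M\le1+\sqrt\kappa/\sigma$. Condition on $X$ and apply Theorem 1 and Corollary 1. On the exceptional event, any $4k$ columns are still almost surely independent. So (4) applies, and that event contributes at most $1$ to $\mathbb EN$. ∎

### A.7 Proof of Proposition 2

Zero rows do not affect optimal supports, so take $n=k+1$. Write $y=(y',y_1,y_2)$ with $y'\in\mathbb R^{k-1}$, and let $B=d/k$. Choose $D$ such that $0<|y_2/y_1|<D/4$ with probability at least $0.95$.

Let $u_1,\dots,u_k\in\mathbb R^{k-1}$ have $\sum_iu_i=0$ as their only linear dependence up to scale. For $1\le i\le k$ and $0\le b<B$, choose $u_{i,b}$ within $\varepsilon$ of $u_i$ so that any $k-1$ of these vectors are independent. Define the columns
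$$x_{i,b}=\big(Wu_{i,b},\ k^{-1/2},\ k^{1/2}h_{i,b}\big),\qquad h_{i,b}=2DbB^{-i}-D/k,$$
where $W$ is large.

For a $k$-set $S$, let $w$ be the unit dependence among its vectors $u_{i,b}$, which is unique up to sign. Let $v=(v_1,v_2)$ be the last two entries of $X_Sw$. Then $|v_1|\le1$. Fix $\gamma>0$ and let $W\to\infty$. The optimal coefficients on $S$ stay bounded and must approach the line through $w$, while a correction of size $O(1/W)$ fits $y'$ exactly. So the optimal value on $S$ tends to $y_1^2+y_2^2-\phi(v)$, where
$$\phi(v)=\frac{(v_1y_1+v_2y_2)^2}{\gamma+\|v\|^2}\le\frac{v_1^2y_1^2}{\gamma+v_1^2}+y_2^2\le\frac{y_1^2}{1+\gamma}+y_2^2.$$
The first inequality is Cauchy–Schwarz. Equality holds throughout exactly when $v=\pm(1,(1+\gamma)y_2/y_1)$.

Now let $\varepsilon\to0$. Call $S$ a transversal if it has one column for each $i$. For a transversal, $v\to(1,h(S))$ up to sign, where $h(S)=\sum_{(i,b)\in S}h_{i,b}$. These sums are the $B^k$ equally spaced points of $[-D,D)$. For any other set, $\limsup|v_1|<1$, because equality would force its unperturbed vectors $u_i$ to sum to zero.

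On the event chosen above, at least $\lfloor3B^k/8\rfloor$ transversals satisfy $h(S)y_1/y_2>1$. In the limit, each is strictly optimal at $\gamma=h(S)y_1/y_2-1$. These are finitely many strict inequalities. By Fatou's lemma, fixing $\varepsilon$ small and then $W$ large preserves all of them with probability at least $0.9$. ∎

### A.8 Proof of Theorem 3

For $X=\operatorname{diag}(x_j)$, an optimal support consists of the $k$ largest scores $y_j^2x_j^2/(x_j^2+\gamma)$.

**Part 1.** Let $Q=\lfloor\sqrt{Lm}\rfloor\ge64$ and $B=\lfloor d/Q\rfloor$. Divide the features into $Q$ groups with sizes between $B$ and $2B$. Define $z$ by $B\bar\Phi(z)=k/16$. Since $Q\le\sqrt{d/k}$, we have $c\sqrt L\le z\le C\sqrt L$.

Put $h=1/(4Q)$ and $A=C_1m\sqrt L$. For $1\le r\le Q$, let $a_r=e^{rh}$ and $A_r=A/\sqrt{a_r}$. Give each feature $j$ of group $r$ the values $x_j=a_r$ and $\mu_j=A_r-z$. Choose the absolute constant $C_1$ so that $A_r\ge z$ and $A_rh^2z\ge5$ for all $r$. Then $1\le x_j^2\le2$ and $M\le Cm$.

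At $\gamma=a_r^2$, a feature $j$ of group $r'$ has score
$$\frac{A^2}{2a_r}\cdot\frac{(y_j/A_{r'})^2}{\cosh((r-r')h)}.$$
Call it *high* if this is at least $A^2/(2a_r)$. Since $\sqrt{\cosh u}\ge1+u^2/5$ for $|u|\le1$, a high feature satisfies $|g_j|\ge z+(r-r')^2/z$. Using $\bar\Phi(z+u)\le e^{-zu}\bar\Phi(z)$ for $u\ge0$, the expected number of high features is at most
$$4B\bar\Phi(z)\sum_{i\in\mathbb Z}e^{-i^2}\le k/2.$$

A feature $j$ of group $r$ is selected at $\gamma=a_r^2$ if $g_j\ge z$ and fewer than $k$ other features are high. By independence and Markov's inequality, this has probability at least $\bar\Phi(z)/2$. So at least $kQ/32$ distinct features are selected along the path in expectation.

Almost surely no three scores coincide at any $\gamma$. Indeed, two scores almost surely agree at no more than one value of $\gamma$, and a third score is independent of that value. Thus each breakpoint brings in one feature, and
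$$\mathbb EN\ge kQ/32-k\ge kQ/64.$$

**Part 2.** Let half the features have $x_j^2=1$ and the other half $x_j^2=2$. Put $\mu_j=m\sqrt L$ for all $j$, so $M\le Cm$. Let $Y_1>Y_2>\cdots$ be the ordered values of $|y_j|$. The best subset consists of the first $k$.

Define $z$ by $d\bar\Phi(z)=16k$. For large $d/k$ we have $z\ge c\sqrt L$. By Chebyshev's inequality, $Y_{k+1}\ge m\sqrt L+z$ with probability at least $0.9$. Condition on such a value of $Y_{k+1}$. The $k$ larger values, taken in random order, are independent, and each exceeds $Y_{k+1}+u$ with probability at most $e^{-zu}$. So with conditional probability at least $0.95$ we have $Y_k-Y_{k+1}\le3/(kz)$, and then
$$Y_k^2/Y_{k+1}^2\le1+C_2/(kLm)$$
for an absolute constant $C_2$.

The ranking is independent of the ordered values. With probability at least $1/4$, the $k$-th feature has $x_j^2=1$ and the next has $x_j^2=2$. At ridge parameter $\gamma$, the second feature's score gains the factor $1+\gamma/(2+\gamma)$ relative to the first. For large $d/k$, this factor exceeds $1+C_2/(kLm)$ whenever $\gamma\ge4C_2/(kLm)$, and exchanging the two features then improves the objective. The total probability is at least $0.9\cdot0.95/4>1/5$. ∎
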